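# A Short Proof That Finite Collision Moments Do Not Determine Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision moments record how likely several independent draws are to coincide. Gates proved that the moments of orders $2,\ldots,r$ fail to determine Shannon entropy on every alphabet with at least $r+1$ symbols. Here, we prove this theorem in full from two observations about one explicit curve of distributions. The collision moments are constant along the curve, by symmetry. The entropy is not constant, because exactly one of its terms fails to be smooth where the curve touches the boundary of the simplex. The argument needs no implicit function theorem, Newton identities, or integral representation of entropy.

**Keywords:** Shannon entropy; collision probability; power sums; non-identifiability

## 1. Introduction

The power sums of a discrete distribution can be estimated by counting coincidences in a sample, which makes them a natural source of information about Shannon entropy. Gates [1] develops entropy approximations from these collision moments and proves a basic limitation: on $m\ge r+1$ symbols, two distributions can share all moments through order $r$ and still differ in entropy [1, Theorem 2]. That proof builds a level manifold with the implicit function theorem and studies the entropy gradient along it.

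Related results appear in several settings. Harremoës [2] studied the joint range of several Rényi entropies by topological methods. Mitchison and Jozsa [3] showed that entropy increases with each elementary symmetric polynomial of the probabilities of degree at least two, and Fannes [4] gave a short proof from an integral representation. This monotonicity also implies non-identifiability. Acharya, Orlitsky, Suresh and Tyagi [5] obtained the analogous non-identifiability for Rényi entropies of noninteger order by perturbing the constant term of a polynomial.

These approaches work by tracking how entropy, or a related functional, changes. The theorem only requires an answer to an easier question: *could entropy be constant along a curve on which the moments are constant?* A constant function is smooth, so a single point of non-smoothness rules this out. We obtain such a point by letting exactly one probability touch zero.

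The distributions we use are not new. They come from equally spaced cosines, whose low-order power sums are classically known to be invariant under rotation. Ye, Liu and Deng [6] derive two members of the family, $P_0$ and $P_{\pi/m}$ below, from Chebyshev polynomials and use them as a moment-matched pair in lower bounds for quantum state testing. Jin, Musco, Sidford and Singh [7] use the same cosines, as spectra of cycles, to match moments. Our contribution is the smoothness argument that separates the entropies, which to our knowledge has not been used for this theorem.

Section 2 fixes notation. Section 3 gives the proof and compares it with earlier arguments. Section 4 contains two supplements that the proof does not use, and Section 5 discusses its scope.

## 2. Preliminaries

For a probability distribution $P=(p_0,\ldots,p_{m-1})$ on $m$ symbols, the collision moments and the Shannon entropy are

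$$
C_k(P)=\sum_{j=0}^{m-1}p_j^k,
\qquad
H(P)=-\sum_{j=0}^{m-1}p_j\log p_j .
$$

Logarithms are natural, and $0\log 0=0$, so $H$ is continuous. We say that $P$ has *full support* if every $p_j$ is positive. *Smooth* means infinitely differentiable.

## 3. Non-Identifiability from a Rotating Polygon

### 3.1. An Example on Three Symbols

The distributions on three symbols form a triangle, and those with $C_2=\tfrac12$ form its inscribed circle. This circle contains $(0,\tfrac12,\tfrac12)$ and $(\tfrac16,\tfrac23,\tfrac16)$, which are, up to relabeling, the example in [1].

At the first of these points, the circle is tangent to a side of the triangle. As we move through that point, two probabilities stay positive and contribute smoothly to the entropy. The third vanishes quadratically in the angle $\theta$ and contributes a term of order $\theta^2\log(1/|\theta|)$, which no smooth function can cancel. The general proof uses such a circle on $m$ symbols.

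### 3.2. The General Case

**Theorem 1** (Non-identifiability of entropy; Gates [1, Theorem 2]). *For all integers $r\ge2$ and $m\ge r+1$, there are probability distributions $P$ and $Q$ on $m$ symbols with*

$$
C_k(P)=C_k(Q)\quad (k=2,\ldots,r),
\qquad
H(P)\ne H(Q).
$$

*In particular, $P\neq Q$, and $H$ is not a function of $C_2,\ldots,C_r$ on the $m$-symbol simplex. Both distributions can be chosen with full support.*

**Proof.** For $\theta\in\mathbb R$, let $P_\theta$ have the nonnegative entries

$$
p_j(\theta)=\frac{1-\cos(\theta+2\pi j/m)}{m},
\qquad j=0,\ldots,m-1.
$$

*The moments are constant.* Let $1\le k\le r$. The sum $\sum_j p_j(\theta)^k$ is a trigonometric polynomial $\sum_{|n|\le k}c_ne^{in\theta}$. Adding $2\pi/m$ to $\theta$ only permutes the entries, so $c_n=e^{2\pi in/m}c_n$. Since $k<m$, this forces $c_n=0$ for $n\ne0$, and the sum does not depend on $\theta$. For $k=1$ its constant term is $1$, so every $P_\theta$ is a probability distribution.

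*The entropy is not constant.* At $\theta=0$ only $p_0$ vanishes, so each term $-p_j\log p_j$ with $j\ne0$ is smooth near $0$. If $H(P_\theta)$ were constant, the remaining term $f=-p_0\log p_0$ would also be smooth near $0$. Since $f$ has the minimum $f(0)=0$, Taylor's theorem would give $f(\theta)=O(\theta^2)$. But $p_0(\theta)\sim\theta^2/(2m)$, so

$$
\frac{f(\theta)}{\theta^2}\sim\frac1{2m}\log\frac1{p_0(\theta)}\longrightarrow\infty
\qquad(\theta\to0),
$$

a contradiction.

Thus $H(P_\theta)$ is nonconstant. Being continuous with period $2\pi/m$, it takes two different values on $0<\theta<2\pi/m$, where all entries are positive. The corresponding distributions are the required $P$ and $Q$. $\square$

### 3.3. Interpretation of the Proof

The entries of $P_\theta$ are the heights of the vertices of a regular $m$-gon inscribed in a wheel of radius $1/m$ that rests on the ground. Power sums of order below $m$ do not change as the wheel turns. Entropy has a singularity each time a vertex touches the ground.

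Only this singularity matters, so the argument also applies to $C_\alpha(P)=\sum_jp_j^\alpha$ for noninteger $\alpha>0$. Near $0$, the term $p_0^\alpha$ is $|\theta|^{2\alpha}$ times a smooth positive function, and is therefore not smooth. Hence $C_\alpha(P_\theta)$ is nonconstant, which recovers the non-identifiability of noninteger Rényi entropies in [5].

### 3.4. Relation to Earlier Proofs

Each proof of Theorem 1 has to produce distributions with equal moments and then separate their entropies. The shortest earlier route we know is not stated as a proof of this theorem. It combines the perturbation in [5] with the monotonicity in [3,4], and appears in the second row below.

| Route | Matching the moments | Separating the entropies |
|---|---|---|
| Gates [1] | Compute a Vandermonde rank and apply the implicit function theorem | Find a point where $\nabla H$ is outside the span of the moment gradients, then realize a tangent vector by a curve |
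| Symmetric polynomials [3–5] | Perturb a polynomial, check that its roots stay real and positive, and apply Newton's identities | Establish an improper-integral formula for $x\log x$ and deduce monotonicity in the constant coefficient |
| Section 3.2 | A trigonometric polynomial of degree below $m$ and period $2\pi/m$ is constant | Exactly one term is not smooth |

The present proof solves no equation, since the curve is explicit. It also never evaluates or differentiates the full entropy.

## 4. Supplements on Approximation Error

### 4.1. The Size of the Entropy Gap

One classical Fourier series gives the entropy along the whole curve, and with it an explicit pair and a quantitative bound.

**Proposition 2** (Entropy along the curve). *For $m\ge3$ and all $\theta$,*

$$
H(P_\theta)=\log(2m)-1-\sum_{\ell\ge1}\frac{2\cos(\ell m\theta)}{(\ell m)^3-\ell m}.
$$

*In particular, $H(P_{\pi/m})-H(P_0)>4/(m^3-m)$.*

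**Proof.** For $0<x<2\pi$ we have [8, formula 1.441.2]

$$
\log(1-\cos x)=-\log2-2\sum_{n\ge1}\frac{\cos nx}{n}.
$$

Multiply by $1-\cos x$ and use $2\cos x\cos nx=\cos(n+1)x+\cos(n-1)x$. Each resulting series converges by Dirichlet's test, so we may shift indices and collect terms:

$$
(1-\cos x)\log(1-\cos x)
=1-\log2+\left(\log2-\tfrac32\right)\cos x+\sum_{n\ge2}\frac{2\cos nx}{n^3-n}.
$$

Both sides are continuous and $2\pi$-periodic, so this holds for every $x$.

Now $H(P_\theta)$ is $\log m$ minus the average of the left side over the $m$ points $x=\theta+2\pi j/m$. The average of $\cos nx$ over these points is $\cos n\theta$ if $m$ divides $n$, and zero otherwise. This proves the formula. It follows that

$$
H(P_{\pi/m})-H(P_0)=\sum_{\ell\ge1,\ \ell\text{ odd}}\frac4{(\ell m)^3-\ell m}>\frac4{m^3-m}. \qquad\square
$$

Take this pair on $r+1$ symbols and append zero probabilities if the alphabet is larger. Any approximation to $H$ based only on $C_2,\ldots,C_r$ assigns both distributions the same value. Its error on one of them therefore exceeds $2/\bigl(r(r+1)(r+2)\bigr)$.

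### 4.2. The Interpolation Error

The other theorem in [1] is derived there from the standard interpolation remainder. For completeness, we note that it is also the classical mean value theorem for finite differences.

Let $h(\alpha)=(1-\alpha)^{-1}\log C_\alpha(P)$, with $h(1)=H(P)$. Let $r\ge1$, and suppose that $h$ is $r$ times continuously differentiable on $[1,r+1]$. Write $Dg(\alpha)=g(\alpha)-g(\alpha+1)$. By the binomial theorem, the error of the approximation in [1] is

$$
H(P)-\sum_{j=1}^r(-1)^{j-1}\binom rj h(j+1)=D^rh(1).
$$

The mean value theorem gives $Dg(\alpha)=-g'(\alpha+t)$ for some $0<t<1$, and $D$ commutes with differentiation. Applying this $r$ times yields $D^rh(1)=(-1)^rh^{(r)}(\xi)$ for some $\xi\in(1,r+1)$. The absolute error is thus at most $\sup_{[1,r+1]}|h^{(r)}|$. These are the two assertions of [1, Theorem 1].

## 5. Discussion

Non-identifiability follows from the symmetry of a regular polygon and the infinite slope of $-t\log t$ at zero. The proof covers every $m\ge r+1$ with one formula. As noted in [1], this range cannot be enlarged, because for $m\le r$ the moments determine the probabilities up to permutation.

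The argument concerns a single curve in the simplex. The methods of [1,3,4] also describe how entropy varies near other distributions, and they remain the appropriate tools for that question. For the non-identifiability theorem itself, one curve and one boundary point suffice.
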